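# A Short Proof That Exact Factorizations Are Blockwise Critical under Isomerism

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Liu and Yuan showed that, under a deterministic hypothesis called the *isomeric condition*, certain exact factorizations of a partially observed matrix are critical points of two nonconvex completion programs. Criticality here is blockwise: each factor is the unique optimum when the other is held fixed. We give a short, self-contained proof under the same hypothesis. Every feasible replacement of a factor projects orthogonally onto that factor, and a projection strictly reduces the Frobenius and nuclear norms of any matrix that it changes. No dual certificate, operator inversion or block-matrix inequality is needed. We also prove, without matrix concentration, the companion result that a matrix is isomeric with high probability when its entries are sampled independently at a rate that is large enough relative to its rank and coherence.

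## 1 Introduction

The entries missing from a data matrix often follow a pattern that no simple random model describes. This motivates the deterministic form of matrix completion.

**Problem 1.1 (Matrix Completion).** A matrix $L_0\in\mathbb R^{m\times n}$ is observed only on a set $\Omega$ of positions. Which properties of the pair $(L_0,\Omega)$ allow an optimization program to recognize $L_0$?

Candès and Recht [3] gave an answer for incoherent low-rank matrices and random $\Omega$. For arbitrary $\Omega$, Liu, Liu and Yuan [1] introduced the isomeric condition and studied two programs in $A\in\mathbb R^{m\times p}$ and $X\in\mathbb R^{p\times n}$:

$$\min_{A,X}\ \tfrac12\|A\|_F^2+\tfrac12\|X\|_F^2,\quad\text{s.t.}\quad \mathcal P_\Omega(AX-L_0)=0,\tag{1}$$

$$\min_{A,X}\ \|A\|_*+\tfrac12\|X\|_F^2,\quad\text{s.t.}\quad \mathcal P_\Omega(AX-L_0)=0.\tag{2}$$

Their main result [1, Theorems 3.5 and 3.6] says that, under isomerism, both programs have exact factorizations of $L_0$ among their blockwise critical points. It reappears as the first part of Theorems 4.4 and 4.5 in [2]. The second parts of those theorems concern local minimality under an additional hypothesis, and are not treated here.

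The proof in [1] first relates isomerism to the invertibility of a compressed sampling operator, with the help of Gram matrices, a Neumann series and operator norm estimates. It then uses the inverse to construct Lagrange multipliers. Uniqueness for the nuclear norm takes a further perturbation argument, which rests on a block-matrix inequality and its equality case. Liu and Li [4] had used the same scheme for completion with a given dictionary.

The fully observed problem, which minimizes a norm of $X$ subject to $AX=L_0$, is older. Penrose [5] solved it for the Frobenius norm. Liu, Sun and Yan [6] solved it for the nuclear norm, again through the block-matrix inequality. Yu and Schuurmans [7] treated all unitarily invariant norms.

Our starting point is that, for a fixed isomeric factor, fitting the observed entries is the same as fitting all of them. This fact is already present in [1]: it is derived from the operator lemmas in the uniqueness part of Lemma 6.9, and a row-space version is used for Theorem 3.3. We read it directly from the definition and apply it first, which leaves nothing for a multiplier to certify. The contributions are as follows.

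- We prove the main result of [1], including uniqueness, from rank–nullity and the triangle inequality. The whole proof is Lemmas 5.1 and 5.2 and Section 5.2. It handles both programs at once and uses no result from [1–7]. The two lemmas are elementary facts, and we claim no novelty for their statements.
- We obtain the other deterministic theorems of [1] from the same lemmas, in a few lines each.
- We give an elementary proof of the random sampling theorem of [1], with an explicit constant. The original proof invokes a concentration theorem of [3], and matrix Chernoff bounds offer another route [8]. We instead adapt the coupon-collector reasoning known for matroids and polymatroids [9, 10].

Section 2 fixes the notation, Section 3 states the results, and Section 4 concludes. The proofs are in Section 5.

## 2 Notations

For $\Omega\subseteq\{1,\dots,m\}\times\{1,\dots,n\}$, write $\Omega^j=\{i:(i,j)\in\Omega\}$ and $\Omega^T=\{(j,i):(i,j)\in\Omega\}$. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. The submatrix $[M]_{\omega,:}$ consists of the rows of $M$ indexed by $\omega$. The column space of $M$ is $\operatorname{span}\{M\}$, and $Z\in\operatorname{span}\{M\}$ means that every column of $Z$ lies in it.

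The Frobenius norm, nuclear norm and Moore–Penrose inverse are $\|M\|_F$, $\|M\|_*$ and $M^+$. Every SVD is skinny, so it lists only positive singular values. Throughout, $L_0=U_0\Sigma_0V_0^T$ is an SVD, $r_0=\operatorname{rank}(L_0)$, $n_1=\max(m,n)$ and $n_2=\min(m,n)$. The coherence of a nonzero $L_0$ is

$$\mu_0=\max\Big\{\frac m{r_0}\max_i\|[U_0]_{i,:}\|_2^2,\ \frac n{r_0}\max_j\|[V_0]_{j,:}\|_2^2\Big\}.$$

Logarithms are natural.

## 3 Isomeric Condition and Main Results

### 3.1 Definitions

**Definition 3.1 ($\Omega$-isomeric [1]).** A matrix $M$ with $m$ rows is *$\Omega$-isomeric* if

$$\operatorname{rank}([M]_{\Omega^j,:})=\operatorname{rank}(M),\qquad j=1,\dots,n.$$

We call $L_0$ *$\Omega/\Omega^T$-isomeric* if $L_0$ is $\Omega$-isomeric and $L_0^T$ is $\Omega^T$-isomeric.

An empty submatrix has rank zero. Thus, for $M\ne0$, the definition forces each $\Omega^j$ to be nonempty.

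**Definition 3.2 (Blockwise critical point).** A feasible pair $(A_0,X_0)$ of (1) or (2) is a *blockwise critical point* if $X_0$ solves the program with $A=A_0$ fixed, and $A_0$ solves it with $X=X_0$ fixed. It is *strict* if both solutions are unique.

This is the property that is established under the name "critical point" in [1, Sections 6.6 and 6.7].

### 3.2 Nonconvex Matrix Completion

The following is the main theorem.

**Theorem 3.1.** *Let $L_0$ be $\Omega/\Omega^T$-isomeric. For any $p\ge r_0$, any $Q\in\mathbb R^{p\times r_0}$ with $Q^TQ=I$, and any real $\alpha$, put*

$$A_0=U_0\Sigma_0^{\alpha}Q^T,\qquad X_0=Q\Sigma_0^{1-\alpha}V_0^T.$$

*Then $A_0X_0=L_0$, and $(A_0,X_0)$ is a strict blockwise critical point of both (1) and (2).*

Theorem 3.5 of [1] is the case $\alpha=1/2$ for program (1). Theorem 3.6 of [1] is the case $\alpha=2/3$ for program (2).

**Remark 3.1.** Under this hypothesis, blockwise criticality cannot be replaced by stationarity with a single multiplier for both factors. To see this, take an example of the type used in [2, Section 4.3]:

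$$L_0=(2,1)^T(1,2),\qquad \Omega=\{(1,1),(2,2)\},\qquad p=1.$$

This $L_0$ is $\Omega/\Omega^T$-isomeric, and $A_0$ and $X_0$ are nonzero multiples of $(2,1)^T$ and $(1,2)$. For either program, a common multiplier $W=\operatorname{diag}(w_1,w_2)$ would satisfy $WX_0^T=cA_0$ for some $c>0$, and $A_0^TW=X_0$. The first equation gives $w_1=4w_2$ and the second gives $w_2=4w_1$. Hence $W=0$, which contradicts $X_0\neq0$.

### 3.3 Companion Results

The next theorem treats a dictionary given in advance.

**Theorem 3.2.** *Let $A\in\mathbb R^{m\times p}$ be $\Omega$-isomeric, with $L_0\in\operatorname{span}\{A\}$. Subject to $\mathcal P_\Omega(AX-L_0)=0$, each of $\|X\|_F$ and $\|X\|_*$ has the unique minimizer $A^+L_0$.*

The Frobenius case is Theorem 3.4 of [1], and taking $n=1$ gives their Theorem 3.3. The nuclear case, transposed, is their Lemma 6.9.

We do not need the operator characterization [1, Theorem 3.1], but it also follows at once.

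**Theorem 3.3.** *Let $\mathcal P_{U_0}(Z)=U_0U_0^TZ$ and $\mathcal P_{V_0}(Z)=ZV_0V_0^T$ for $Z\in\mathbb R^{m\times n}$.*

1. *$\mathcal P_{U_0}\mathcal P_\Omega\mathcal P_{U_0}$ is invertible on the range of $\mathcal P_{U_0}$ exactly when $U_0$ is $\Omega$-isomeric.*
2. *$\mathcal P_{V_0}\mathcal P_\Omega\mathcal P_{V_0}$ is invertible on the range of $\mathcal P_{V_0}$ exactly when $V_0$ is $\Omega^T$-isomeric.*

The last theorem connects isomerism to the usual random model.

**Theorem 3.4.** *Fix $L_0\ne0$, and let each position belong to $\Omega$ independently with probability $\rho_0$. Then*

$$\Pr\big(L_0\text{ is not }\Omega/\Omega^T\text{-isomeric}\big)\le(m+n)\,r_0\,(1-\rho_0)^{n_2/(\mu_0r_0)}.\tag{3}$$

*In particular, this probability is at most $n_1^{-10}$ if $\rho_0\ge13\mu_0r_0(\log n_1)/n_2$.*

Theorem 3.2 of [1] assumes that $L_0$ is incoherent, $\rho_0>\delta$ and $r_0<\delta n_2/(c\log n_1)$. It therefore follows with $c=13\mu_0$. The version in [2, Theorem 3.1], which displays the coherence, follows with the numerical constant $13$.

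## 4 Conclusion

Isomerism says that a vector in the column space of $L_0$ is determined by its entries on any one of the sets $\Omega^j$, and likewise for rows. Consequently, once one factor in Theorem 3.1 is fixed, the other can change only by a component orthogonal to $\operatorname{span}\{Q\}$. Any such change increases both norms. This accounts for the blockwise optimality proved in [1]. By Remark 3.1, guarantees about changing both factors together need a further hypothesis.

## 5 Mathematical Proofs

### 5.1 Basic Lemmas

The first lemma restates the definition of isomerism.

**Lemma 5.1.** *A matrix $M$ is $\Omega$-isomeric if and only if $Z=0$ is the only $m\times n$ matrix with $Z\in\operatorname{span}\{M\}$ and $\mathcal P_\Omega(Z)=0$.*

*Proof.* The null space of $[M]_{\Omega^j,:}$ contains that of $M$. By rank–nullity, the two matrices have equal rank exactly when these null spaces coincide, that is, when every vector $My$ that vanishes on $\Omega^j$ is zero. Apply this to the $j$th column of $Z$, for each $j$. $\square$

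The second lemma supplies optimality and uniqueness together.

**Lemma 5.2.** *If $P$ is an orthogonal projection matrix and $PM\ne M$, then $\|PM\|_F<\|M\|_F$ and $\|PM\|_*<\|M\|_*$.*

*Proof.* Let $M=\sum_i\sigma_iu_iv_i^T$ be an SVD, so that $PM=\sum_i\sigma_i(Pu_i)v_i^T$. We have $\|Pu_i\|_2\le1$, with equality only if $Pu_i=u_i$. Since $PM\ne M$, at least one of these inequalities is strict. The orthonormality of the $v_i$ and the triangle inequality give, respectively,

$$\|PM\|_F^2=\sum_i\sigma_i^2\|Pu_i\|_2^2<\sum_i\sigma_i^2,\qquad \|PM\|_*\le\sum_i\sigma_i\|Pu_i\|_2<\sum_i\sigma_i.\qquad\square$$

### 5.2 Proof to Theorem 3.1

*Proof.* Since $Q^TQ=I$, we have $A_0X_0=L_0$. Let $(A_0,X)$ be feasible. The residual

$$A_0X-L_0=U_0\Sigma_0^\alpha Q^T(X-X_0)$$

lies in $\operatorname{span}\{L_0\}$ and vanishes on $\Omega$, so it is zero by Lemma 5.1. Multiplying on the left by $Q\Sigma_0^{-\alpha}U_0^T$ gives

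$$QQ^TX=QQ^TX_0=X_0.$$

By Lemma 5.2 with $P=QQ^T$, either $X=X_0$, or $X$ is strictly larger than $X_0$ in both norms.

Transposition preserves both norms. It replaces $(L_0,\Omega,\alpha)$ by $(L_0^T,\Omega^T,1-\alpha)$ and $(A_0,X_0)$ by $(X_0^T,A_0^T)$. So the same argument shows that, if $(A,X_0)$ is feasible and $A\neq A_0$, then $A$ is strictly larger than $A_0$ in both norms. $\square$

This completes the proof of the main theorem. The remaining subsections concern only the companion results.

### 5.3 Proof to Theorem 3.2

*Proof.* The matrix $A^+L_0$ is feasible, because $AA^+L_0=L_0$. For any feasible $X$, the residual $AX-L_0$ lies in $\operatorname{span}\{A\}$ and vanishes on $\Omega$, so $AX=L_0$ by Lemma 5.1. Hence $(A^+A)X=A^+L_0$. Now apply Lemma 5.2 to the orthogonal projection $A^+A$. $\square$

### 5.4 Proof to Theorem 3.3

*Proof.* For $Z\in\operatorname{span}\{U_0\}$, we have

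$$\langle Z,\mathcal P_{U_0}\mathcal P_\Omega\mathcal P_{U_0}(Z)\rangle=\|\mathcal P_\Omega(Z)\|_F^2.$$

Thus the operator annihilates such a $Z$ exactly when $\mathcal P_\Omega(Z)=0$. Lemma 5.1 gives the first claim, and transposition gives the second. $\square$

### 5.5 Proof to Theorem 3.4

We track the expected number of missing dimensions as the sampling rate grows. Similar differential inequalities are used for submodular functions in [11]. The derivative formula below is the standard Margulis–Russo identity, which we derive in place.

**Lemma 5.3.** *Let $u_1,\dots,u_m\in\mathbb R^r$, with $r\geq1$, satisfy $\sum_iu_iu_i^T=I$ and $\|u_i\|_2^2\le\lambda$. Let $\omega$ contain each index independently with probability $\rho$. Put $S_\omega=\operatorname{span}\{u_i:i\in\omega\}$ and $d(\omega)=r-\dim S_\omega$. Then*

$$\mathbb E\,d(\omega)\le r(1-\rho)^{1/\lambda}.$$

*Proof.* Let $P$ be the orthogonal projection onto $S_\omega^\perp$. Then

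$$d(\omega)=\operatorname{tr}P=\sum_i\|Pu_i\|_2^2\le\lambda\,\big|\{i:u_i\notin S_\omega\}\big|.\tag{4}$$

Write $f(\rho)=\mathbb E\,d(\omega)$. If each index is given its own inclusion probability, the expectation is affine in the $i$th probability, with slope

$$\mathbb E\big[d(\omega\cup\{i\})-d(\omega\setminus\{i\})\big]=-\Pr\big(u_i\notin S_{\omega\setminus\{i\}}\big).$$

By the chain rule, $f'(\rho)$ is the sum of these slopes. The event $u_i\notin S_\omega$ is the intersection of the independent events $i\notin\omega$ and $u_i\notin S_{\omega\setminus\{i\}}$. Together with (4), this gives

$$-(1-\rho)f'(\rho)=\sum_i\Pr(u_i\notin S_\omega)\ge f(\rho)/\lambda.$$

Hence $f(\rho)(1-\rho)^{-1/\lambda}$ is nonincreasing on $[0,1)$, and its value at $0$ is $r$. Finally, $f(1)=0$. $\square$

*Proof of Theorem 3.4.* The rows of $U_0$ satisfy the hypotheses of Lemma 5.3 with $r=r_0$ and $\lambda=\mu_0r_0/n_2$. Since $\Sigma_0V_0^T$ has full row rank, $[L_0]_{\Omega^j,:}$ and $[U_0]_{\Omega^j,:}$ have the same rank. Markov's inequality therefore gives

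$$\Pr\big(\operatorname{rank}([L_0]_{\Omega^j,:})<r_0\big)\le\mathbb E\,d(\Omega^j)\le r_0(1-\rho_0)^{1/\lambda}.$$

Using $V_0$, the same bound holds for each of the $m$ rank conditions on $L_0^T$. A union bound proves (3).

If $\rho_0\ge13\lambda\log n_1$ and $n_1\ge2$, the right side of (3) is at most $2n_1^2e^{-\rho_0/\lambda}\le2n_1^{-11}\le n_1^{-10}$. For $n_1=1$ the claim is trivial. $\square$

## References

[1] G. Liu, Q. Liu and X.-T. Yuan. A new theory for matrix completion. *Advances in Neural Information Processing Systems*, 2017, with supplemental materials.

[2] G. Liu, Q. Liu, X.-T. Yuan and M. Wang. Matrix completion with deterministic sampling: Theories and methods. arXiv:1805.02313.

[3] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 9:717–772, 2009.

[4] G. Liu and P. Li. Advancing matrix completion by modeling extra structures beyond low-rankness. arXiv:1404.4646.

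[5] R. Penrose. On best approximate solutions of linear matrix equations. *Proceedings of the Cambridge Philosophical Society*, 52:17–19, 1956.

[6] G. Liu, J. Sun and S. Yan. Closed-form solutions to a category of nuclear norm minimization problems. arXiv:1011.4829.

[7] Y.-L. Yu and D. Schuurmans. Rank/norm regularization with closed-form solutions: Application to subspace clustering. arXiv:1202.3772.

[8] I. C. F. Ipsen and T. Wentworth. The effect of coherence on sampling from matrices with orthonormal columns, and preconditioned least squares problems. arXiv:1203.4809.

[9] D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 82:41–81, 1998.

[10] G. Călinescu, C. Chekuri and J. Vondrák. Disjoint bases in a polymatroid. *Random Structures & Algorithms*, 35:418–430, 2009.

[11] G. Călinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *Integer Programming and Combinatorial Optimization*, 2007.
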